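\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}[1]{\mathcal{S}^{#1}}
\newcommand{\Snk}[2]{\mathcal{S}^{#1,#2}_+}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\title{Generators of $k$-PSD closures: a short proof through the inverse matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $k$-PSD closure relaxes the cone of $n\times n$ positive semidefinite (PSD) matrices by constraining only the principal submatrices of order $k$. A theorem of Bhardwaj, Narayanan and Pathapati gives a family of its extreme rays for every $k$, and lists all of them for $k=2$ and $k=n-1$. The last case, first settled by Gouveia, Kova\v{c}ec and Saee, is the substantial one. This note gives a short, self-contained proof of the theorem. The main observation is that the inverse of a non-PSD generator for $k=n-1$ has zeros exactly on its diagonal. Extremality then follows from the symmetry of one matrix product.
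\end{abstract}

\maketitle

\section{Introduction}

Let $\Sym{n}$ be the space of real symmetric matrices of order $n$, and let $\Sym{n}_+$ be its cone of positive semidefinite matrices. A semidefinite program has the form
\[
\text{(SDP)}\qquad \min\bigl\{\langle C,X\rangle \ :\ \langle A_i,X\rangle=b_i \text{ for } i=1,\dots,m,\quad X\in\Sym{n}_+\bigr\}.
\]
The conic constraint is expensive when $n$ is large. In applications such as optimal power flow \cite{KDS}, it is therefore often imposed on small principal submatrices only.

\begin{dfn}[$k$-PSD closure \cite{BDMS}]
For $2\le k\le n$, the cone $\Snk{n}{k}$ consists of those $X\in\Sym{n}$ whose principal submatrices of order $k$ are all PSD.
\end{dfn}

The gap between $\Snk{n}{k}$ and $\Sym{n}_+$ has been studied through distances \cite{BDMS}, eigenvalues \cite{ABDLR,BDSS} and determinants \cite{FMS}. Another way to describe it is to ask which extreme rays the relaxation adds. Gouveia et al.\ \cite[Lemma 4.2 and Theorem 4.4]{GKS} answer this for $k=n-1$. Bhardwaj et al.\ \cite[Theorem 1]{BNP} give a second proof, settle $k=2$, and give a sufficient condition for every $k$.

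Both proofs for $k=n-1$ need some apparatus. In \cite{GKS}, necessity rests on the theorem that faces of spectrahedra are exposed and on duality with the factor-width cone. Sufficiency is proved by extending a segment to the boundary of a compact section of the cone and following the eigenvalues of the submatrices by continuity. Both directions use Cauchy interlacing. The proof in \cite{BNP} instead develops determinant and adjugate identities, shows that $n$ local kernel vectors are linearly independent, and eliminates variables along the paths of a connected graph.

Our purpose is to remove this apparatus. The local kernel vectors are the columns of $X^{-1}$, so their independence needs no proof. The off-diagonal entries of $X^{-1}$ are all nonzero, so no graph or boundary argument is needed. Each direction becomes one paragraph based on the Cauchy--Schwarz inequality.

Section \ref{sec:results} states the results, Section \ref{sec:prelim} fixes notation and records two elementary lemmas, and Section \ref{sec:proofs} contains the proofs.

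\section{Main results}\label{sec:results}

\begin{thm}[\cite{BNP,GKS}]\label{thm:main}
Let $2\le k\le n$ and let $X\in\Sym{n}$ be nonzero.
\begin{enumerate}
\item If every $k\times k$ principal submatrix of $X$ is PSD of rank at most one, then $X$ spans an extreme ray of $\Snk{n}{k}$.
\item $X$ spans an extreme ray of $\Snk{n}{2}$ exactly when every $2\times2$ principal submatrix of $X$ is PSD of rank at most one.
\item For $n\ge3$, $X$ spans an extreme ray of $\Snk{n}{n-1}$ exactly when its $(n-1)\times(n-1)$ principal submatrices are PSD and one of the following holds:
\begin{enumerate}
\item they all have rank at most one;
\item they all have rank $n-2$, and $\det X<0$.
\end{enumerate}
\end{enumerate}
\end{thm}

The statement in \cite{BNP} has ``rank-1'' where we write ``rank at most one'' with $X\neq0$. Our reading strengthens the sufficient conditions, and the necessary conditions are false without it. Indeed, for $n\ge3$ the matrix $\operatorname{diag}(1,0,\dots,0)$ spans an extreme ray of every $\Snk{n}{k}$, yet it has a zero principal submatrix of order $n-1$.

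Following \cite{BDSS}, call $X\in\Snk{n}{k}$ \emph{nonsingular locally singular} (NLS) if $X$ is invertible and all its $k\times k$ principal submatrices are singular. For $k<n$, an example is $G(n,k)=(k\,\mathbb{I}-\mathbf{1}\mathbf{1}^\top)/(k-1)$.

\begin{cor}\label{cor:nls}
For $2\le k\le n-1$, every NLS matrix in $\Snk{n}{k}$ spans an extreme ray of that cone. In particular, $G(n,k)$ does.
\end{cor}

This contains Corollaries 2 and 3 of \cite{BNP}. The latter is deduced there from the classification of NLS matrices in \cite[Theorem 2.3]{BDSS}, which we do not need.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The entries of a matrix $X$ are $x_{ij}$, and $X_I$ is its principal submatrix on $I\subseteq[n]$. The identity matrix is $\mathbb{I}$, the all-ones vector is $\mathbf{1}$, and the standard basis of $\R^n$ is $e_1,\dots,e_n$. We put
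\[
H_i=\{v\in\R^n : v_i=0\}.
\]
Thus $M\in\Sym{n}$ lies in $\Snk{n}{n-1}$ if and only if $v^\top Mv\ge0$ on each of $H_1,\dots,H_n$. A nonzero $X\in\Snk{n}{k}$ \emph{spans an extreme ray} if $X=A+B$ with $A,B\in\Snk{n}{k}$ forces $A$ to be a scalar multiple of $X$.

\subsection{Preliminary lemmas}
The proof of Theorem \ref{thm:main} uses Cramer's rule and three textbook facts \cite{HJ}. A PSD matrix is a sum of rank-one PSD matrices. A symmetric matrix whose principal minors are all nonnegative is PSD. Finally, if the quadratic form of $M\in\Sym{n}$ is nonnegative on a subspace containing $u$ and $v$, then the Cauchy--Schwarz inequality holds:
\begin{equation}\label{eq:cs}
(u^\top Mv)^2\le (u^\top Mu)(v^\top Mv).
\end{equation}

\begin{lem}\label{lem:psd}
If $P$ and $Q$ are PSD, then $\ker(P+Q)\subseteq\ker P$. If also $P+Q$ has rank at most one, then $P$ is a multiple of $P+Q$.
\end{lem}
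\begin{proof}
If $(P+Q)v=0$, then $v^\top Pv=0$, so $Pv=0$ by \eqref{eq:cs}. When $P+Q=ww^\top$, the symmetric matrix $P$ therefore annihilates $w^\perp$ and is a multiple of $ww^\top$.
\end{proof}

\begin{lem}\label{lem:zero}
Let $M\in\Snk{n}{n-1}$. If $v\in H_i$ and $v^\top Mv=0$, then $Mv$ is a multiple of $e_i$.
\end{lem}
\begin{proof}
Apply \eqref{eq:cs} on $H_i$ with $u=e_j$, for each $j\ne i$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof strategy}
Parts (1) and (2) were already short, and we follow \cite{BNP} (see also \cite[Lemma 4.2]{GKS}), allowing for zero submatrices.

For necessity in part (3), we split off a rank-one matrix built from a column of $X$. This choice is the one made in \cite{GKS} and \cite{BNP}. One application of \eqref{eq:cs} replaces the exposing functional of the former and the analysis of minors in the latter.

For sufficiency, we show that $AX^{-1}$ is diagonal for every summand $A$ of $X$, and then that it is scalar. Both earlier proofs use the fact that summands inherit local kernel vectors. The link between singular submatrices and an inverse with zero diagonal appears in \cite[Section 6]{BDSS}, where it produces matrices with prescribed eigenvalues. Using symmetry to match scalars attached to different columns is also a known device; compare \cite{BNP,GL}. The simplification comes from applying it to $X^{-1}AX^{-1}$, which compares every pair of scalars directly.

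\subsection{Proof of Theorem \ref{thm:main}(1)}
\begin{proof}
Since $k\ge2$, all $2\times2$ principal submatrices of $X$ are PSD of rank at most one. As $X\neq0$, some $x_{pp}$ is positive. Let $X=A+B$ with $A,B\in\Snk{n}{k}$, and put $Z=A-(a_{pp}/x_{pp})X$. By Lemma \ref{lem:psd}, $Z_I$ is a multiple of $X_I$ for every pair $I$. If $p\in I$, the multiple is zero because $z_{pp}=0<x_{pp}$. Hence $Z$ has zero diagonal. For every pair $I$, the matrix $Z_I$ is now semidefinite with zero diagonal, so it vanishes. Thus $Z=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(2)}
\begin{proof}
Part (1) gives sufficiency. Conversely, suppose that $X\in\Snk{n}{2}$ has a positive definite submatrix $X_{\{i,j\}}$ with $i\neq j$. No other $2\times2$ principal submatrix involves $x_{ij}$, so both matrices $X\pm\varepsilon(e_ie_j^\top+e_je_i^\top)$ lie in $\Snk{n}{2}$ for small $\varepsilon>0$. They differ from $X$ but share its entry $x_{ii}>0$, so they are not multiples of $X$. Their average is $X$, which therefore does not span an extreme ray.
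\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(3)}
\begin{proof}
\emph{Necessity.} Let $X$ span an extreme ray. If $X$ is PSD, it is a sum of rank-one members of the cone, so it has rank one and (a) holds. Otherwise $\det X<0$, since all proper principal minors are nonnegative. In that case, suppose that some $X_{[n]\setminus\{i\}}$ is positive definite, and put $w=Xe_i\ne0$. For small $\varepsilon>0$,
\[
\varepsilon\,(w^\top v)^2\le v^\top Xv\qquad\text{for all } v\in H_1\cup\dots\cup H_n.
\]
On $H_i$ this holds by definiteness. Every other $H_j$ contains $e_i$, so there it follows from \eqref{eq:cs} with $u=e_i$, once $\varepsilon x_{ii}\le1$. Hence $\varepsilon ww^\top$ and $X-\varepsilon ww^\top$ both lie in the cone. This contradicts extremality, because a rank-one matrix is not a multiple of the invertible matrix $X$. So every $X_{[n]\setminus\{i\}}$ is singular. Deleting a row and a column lowers the rank by at most two, and (b) follows.

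\medskip
\emph{Sufficiency.} Case (a) is covered by part (1). In case (b), let $Y=X^{-1}$ have columns $y^1,\dots,y^n$. Cramer's rule gives $y_{ii}=0$, so
\[
y^i\in H_i\qquad\text{and}\qquad (y^i)^\top Xy^i=y_{ii}=0.
\]
Moreover, $y_{ji}\ne0$ for $j\ne i$: otherwise $y^i\in H_j$, and Lemma \ref{lem:zero} would make $Xy^i=e_i$ a multiple of $e_j$. Now let $X=A+B$ with $A,B\in\Snk{n}{n-1}$. The nonnegative numbers $(y^i)^\top Ay^i$ and $(y^i)^\top By^i$ sum to zero, so Lemma \ref{lem:zero} gives $Ay^i=d_ie_i$ for some $d_i\in\R$. That is, $AY=D$ with $D=\operatorname{diag}(d_1,\dots,d_n)$. The matrix $YD=YAY$ is symmetric, so
\[
y_{ij}\,d_j=y_{ij}\,d_i\qquad\text{for all } i\neq j.
\]
Therefore all the $d_i$ are equal, and $A=DX=d_1X$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\subsection{Proof of Corollary \ref{cor:nls}}
\begin{proof}
Let $X\in\Snk{n}{k}$ be NLS. Every $X_S$ with $|S|=k-1$ is positive definite. Indeed, if $v$ is supported on $S$ and $v^\top Xv=0$, then \eqref{eq:cs} on the coordinates $S\cup\{j\}$ gives $e_j^\top Xv=0$ for every $j$, whence $v=0$.

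Fix such an $S$, and let $C$ be the Schur complement of $X_S$ in $X$. Then $\det X_{S\cup T}=\det X_S\det C_T$ for $T\subseteq[n]\setminus S$. Thus $C$ is invertible with zero diagonal, and so it has an entry $c_{ij}\ne0$ with $i\ne j$. For $J=S\cup\{i,j\}$ we get $\det X_J=-c_{ij}^2\det X_S<0$. The $k\times k$ principal submatrices of $X_J$ have rank $k-1$, so $X_J$ spans an extreme ray of $\Snk{k+1}{k}$ by Theorem \ref{thm:main}(3).

Let $X=A+B$ with $A,B\in\Snk{n}{k}$, and choose $\lambda$ so that $Z=A-\lambda X$ satisfies $Z_J=0$. We claim that if $|I|=k$, $\ell\in I$ and $Z_{I\setminus\{\ell\}}=0$, then $Z_I=0$. Take a nonzero $v\in\ker X_I$. Then $v_\ell\neq0$ by the first paragraph, and $Z_Iv=0$ by Lemma \ref{lem:psd}. The rows $s\ne\ell$ of this equation give $z_{s\ell}=0$, and row $\ell$ then gives $z_{\ell\ell}=0$. This proves the claim. Every $k$-subset of $[n]$ is reached from a $k$-subset of $J$ by exchanging one element at a time, so $Z=0$.

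Finally, $G(n,k)$ is NLS. Its eigenvalues $k/(k-1)$ and $(k-n)/(k-1)$ are nonzero, while its $k\times k$ principal submatrices have eigenvalues $k/(k-1)$ and $0$.
\end{proof}

\end{document}
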